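# LIMITS OF THE POTENTIAL FUNCTION METHOD IN PERCEPTRONS WITH FEW WEIGHT LEVELS

Claude

*Autonomous unpublished manuscript*

We consider perceptrons on the $m$-dimensional cube in which the input weights of each associative element take at most $Q$ values. These values, the characteristics of the elements and the number of elements are arbitrary, and may be fitted to the classes being separated. For the worst linearly separable pair of classes, the best estimate of the number of corrections obtainable from the convergence theorem of Aizerman, Braverman and Rozonoer is shown to be $\exp[(\pi^2/6+o(1))\,m/Q^2]$, provided that $Q\to\infty$ and $Q=o(\sqrt{m/\ln m})$. Threshold elements attain this value. For the Mark 1 perceptron the estimate is exponential in $m$.

It follows that first-layer weights of order $\sqrt{m/\ln m}$ are necessary and sufficient for simulating every threshold gate by a depth-two majority circuit of polynomial size. A second example, which is not linearly separable, shows that a perceptron with bounded integer input weights can need exponentially many elements even when its output coefficients are unrestricted.

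## 1. Statement of the Problem

**1. Elements with few weight levels.** Aizerman, Braverman and Rozonoer [1] identified Rosenblatt's Mark 1 perceptron as an instance of the potential function method. Its associative elements are threshold elements with input weights $0$, $1$ and $-1$. They also observed that their convergence theorems apply to elements with any other characteristic. We ask what the restriction on the weights costs, and whether a better characteristic can recover the loss.

Let $X=\{-1,1\}^m$. An *element with $Q$ levels* is a function
$$\psi(x)=g(\mu\cdot x),$$
where $g$ is any real function and the coordinates of $\mu\in\mathbb R^m$ take at most $Q$ distinct values. It is a *threshold element* if $g(t)=1$ for $t>t_0$ and $g(t)=0$ otherwise. A finite system of elements generates the potential
$$K(x,y)=\sum_{i=1}^N\psi_i(x)\psi_i(y).$$
Each element has its own levels and its own characteristic, and the scale factors $\lambda_i$ of [1] are included in $g$. The Mark 1 is a special case with $Q=3$.

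**2. The estimate of the number of corrections.** Describe the two classes by a function $f:X\to\{-1,1\}$. Put $b^2=\max_xK(x,x)$ and
$$D(K,f)=b^2\min\Big\{|c|^2:\ f(x)\sum_i c_i\psi_i(x)\ge1\ \text{ for all }x\in X\Big\},\tag{1}$$
with $D=\infty$ if no such $c$ exists. This is the inverse square of the normalized margin. It is the best bound on the number of corrections supplied by Theorem 1 of [1], whose proof follows Novikoff [2]. The Cauchy inequality gives $D\ge1$.

Let $D_Q(f)$ be the infimum of (1) over all systems of elements with $Q$ levels. Let $D_Q(m)$ be the maximum of $D_Q(f)$ over linearly separable $f$. The designer is thus allowed to know $f$. With unrestricted weights the single element $\psi=f$ would give $D=1$.

**3. Results.** Theorems 1 and 2 give
$$\ln D_Q(m)=\Big(\frac{\pi^2}{6}+o(1)\Big)\frac{m}{Q^2}\qquad\text{if }Q\to\infty,\quad Q=o\big(\sqrt{m/\ln m}\big).\tag{2}$$
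The upper bound uses only threshold elements with equally spaced levels, while the lower bound admits all characteristics and all levels. For every $Q\ge2$ the theorems determine $\ln D_Q(m)$ up to a constant factor and an additive term $O(\ln m)$.

Theorem 3 concerns the basic hypothesis of [1], that the separation function has a short expansion. It bounds the number $N$ of elements with integer weights from below, with no assumption on the margin. Section 5 draws the consequences for the teaching process and for circuits.

**4. Earlier work.** Siu and Bruck [3] simulated an arbitrary threshold gate by a circuit of depth three with polynomial size and weights. Goldmann, Håstad and Razborov [4] reduced the depth to two, and explicit or smaller circuits followed [5–7]. These simulations allow polynomially large weights in the first layer. Kilic, Sima and Bruck [8] studied how small the weights can be made. They reduced them from $O(m^2)$ to $O(m)$ for the comparison function, and raised the question of constant weights for general threshold functions. We determine the least possible order of the weights for depth two and polynomial size, but do not improve the degree of the polynomial.

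It is also proved in [4] that a threshold gate cannot always be replaced by a small majority of parities. Sherstov [9] obtained optimal exponential bounds for the approximation of a halfspace by polynomials, and we take from that work the use of weights with small exponential sums. Those bounds do not cover the elements considered here. We know of no earlier published lower bound for a single halfspace against them. Other borrowed arguments are credited where they occur.

Below, $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

## 2. Construction of the Potential Function

**Theorem 1.** *Let $m\ge2$ and $Q\ge2$, let $f$ be linearly separable, and put*
$$Y=\exp\Big(\frac{\pi m}{3Q}\tan\frac{\pi}{2Q}\Big).$$
*There is a system of $N\le Cm^6Y$ threshold elements with $Q$ equally spaced levels such that $D(K,f)\le Cm^5Y$, and such that $f$ is the sign of a sum of these elements with coefficients $\pm1$.*

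*If the weights are required to be integers in $[-W,W]$, where $W\ge1$, the same holds with $Y=\big(\cos\frac{\pi}{4W+2}\big)^{-2m}$.*

We write a separation function as an integral of harmonics and interpolate the frequencies of each harmonic between neighbouring levels. The interpolation identity is familiar from the simulation of quantum rotations by a discrete set of angles [10, 11].

**Proof of Theorem 1.** Put $h=\pi/Q$. For $x=\pm1$ and $|u|\le h/2$,
$$e^{iux}=\frac{\sin(h/2-u)}{\sin h}\,e^{-ihx/2}+\frac{\sin(h/2+u)}{\sin h}\,e^{ihx/2}.\tag{3}$$
The two coefficients are nonnegative, and their sum is $\cos u/\cos(h/2)$.

Fix $\theta\in\mathbb R^m$ and $\xi\in[0,1)$. Let $u_a$ be the displacement of $\theta_a$ from the midpoint of its cell in the grid $h(\xi+\mathbb Z)$. Apply (3) in every coordinate. Changing a frequency by $\pi=Qh$ only changes the sign of the factor, so
$$e^{i\theta\cdot x}=\sum_{\mu\in\{\xi,\dots,\xi+Q-1\}^m}c_\mu e^{ih\mu\cdot x},\qquad \sum_\mu|c_\mu|\le\prod_{a=1}^m\frac{\cos u_a}{\cos(h/2)},\tag{4}$$
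with real $c_\mu$. By convexity of the tangent,
$$\ln\frac{\cos u}{\cos(h/2)}=\int_{|u|}^{h/2}\tan t\,dt\le\frac{\tan(h/2)}{h}\Big(\frac{h^2}{4}-u^2\Big).$$
When $\xi$ is uniformly distributed, each $u_a$ is uniform on $[-h/2,h/2]$, and the right side has mean $(h/6)\tan(h/2)$. Hence $\sum|c_\mu|\le\sqrt Y$ for some $\xi$.

In the integer case take $Q=2W+1$, $\xi=0$, and the representatives $-W,\dots,W$. The product in (4) is then at most $(\cos(h/2))^{-m}=\sqrt Y$.

Let $\mathcal P$ be the set of linear combinations of admissible threshold elements whose coefficients have absolute sum at most 1. There are finitely many Boolean functions on $X$, so $\mathcal P$ is a polytope. We have $|h\mu\cdot x|\le\pi m$, and a sine has variation $4m$ on an interval of length $2\pi m$. Summing its jumps between consecutive values of $\mu\cdot x$ gives $\sin(h\mu\cdot x+\theta_0)\in(4m+1)\mathcal P$ for every $\theta_0$. By (4),
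$$\sin(\theta\cdot x+\theta_0)\in(4m+1)\sqrt Y\,\mathcal P\qquad\text{for all }\theta,\ \theta_0.$$

By the classical bound on integer weights [12], $f=\operatorname{sign}F$ for an affine function $F$ with $1\le|F|\le H$ on $X$ and $\ln H\le Cm\ln m$. Put
$$\Psi(x)=\int_{1/(10H)}^{10}\frac{\sin\tau F(x)}{\tau}\,d\tau .$$
The sine integral satisfies $\pi/2-2/t\le\operatorname{Si}t\le t$ for $t>0$. Therefore $f\Psi\ge\pi/2-0.3>1$. Moreover,
$$\Psi\in\Lambda\mathcal P,\qquad \Lambda=(4m+1)\ln(100H)\sqrt Y,\qquad\Lambda^2\le Cm^5Y.$$

Draw $N=\lceil8m\Lambda^2\rceil$ elements $\psi_i$ independently from this expansion of $\Psi$, with probabilities proportional to the absolute coefficients. Let $\epsilon_i$ be the signs of their coefficients. For each $x$ the mean of $f(x)\epsilon_i\psi_i(x)$ is at least $1/\Lambda$. By Hoeffding's inequality,
$$f(x)\sum_i\epsilon_i\psi_i(x)\ge\frac{N}{2\Lambda}\qquad\text{for all }x$$
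with probability at least $1-2^me^{-m}>0$. Taking $c_i=2\Lambda\epsilon_i/N$ in (1) and using $b^2\le N$, we get $D\le4\Lambda^2$. Q.E.D.

## 3. Lower Bound for Arbitrary Characteristics

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $Q_0$ and $m_0$ with the following property. For each $m\ge m_0$ there is a linearly separable $f$ on $X$ such that, simultaneously for all $Q\ge Q_0$,*
$$D_Q(f)\ge m^{-5}\exp\Big[\Big(\frac{\pi^2}{6}-\varepsilon\Big)\frac{m}{Q^2}\Big].\tag{5}$$

Let us first explain the constant. Suppose that $Q$ points divide a circle of length $\pi$ into equal arcs. Rounding a uniformly distributed angle to the nearest point gives mean square error $\pi^2/(12Q^2)$. Rounding it at random and without bias, as (3) does to first order, gives $\pi^2/(6Q^2)$. To prove (5) we must show that biased rounding is of no use. We therefore repeat every weight of $f$ many times and correlate the corresponding inputs, so that a common bias in their weights is penalized.

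**1. Duality.** Fix a probability distribution on $X$. For a partition $\Pi$ of the coordinates into groups, let $S_\Pi$ be the vector of the sums of $x_a$ over the groups. Define the seminorm
$$\|G\|_\Pi=\big(\mathbf E\,|\mathbf E[G\mid S_\Pi]|^2\big)^{1/2}.$$
The following is a quadratic form of the discriminator argument of Hajnal et al. [13].

**Lemma 1.** *Let $fG\ge0$ and $\mathbf E|G|>0$. If $\|G\|_\Pi\le\gamma\,\mathbf E|G|$ for every partition into at most $Q$ groups, then $D_Q(f)\ge\gamma^{-2}$.*

*Proof.* An element with $Q$ levels is a function of $S_\Pi$ for one such partition. Hence $|\mathbf EG\psi_i|\le\gamma\,\mathbf E|G|\,(\mathbf E\psi_i^2)^{1/2}$. For any $c$ admissible in (1),
$$\mathbf E|G|\le\sum_ic_i\,\mathbf EG\psi_i\le\gamma\,\mathbf E|G|\;|c|\,\big(\mathbf EK(x,x)\big)^{1/2}\le\gamma\,\mathbf E|G|\;|c|\,b.$$
Thus $b|c|\ge1/\gamma$. Q.E.D.

**2. The distribution of the inputs.** Choose successively a small $\alpha\in(0,1)$, a large $B$ and a small $\eta\in(0,1/16]$ so that, with $A=\pi/(2\alpha)$,
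$$\frac{\pi^2}{6(1+2\alpha)^2}-A^2\Big(\eta+\frac{10}{B^2}\Big)-4(A+B)^2\eta>\frac{\pi^2}{6}-\varepsilon.\tag{6}$$
Let $r$ be an odd integer, to be chosen shortly. Until the end of the proof assume $m=rn$.

Divide the coordinates into $n$ blocks of size $r$. Let $j(a)$ be the block containing $a$, and let $s_j$ be the sum of the $x_a$ in block $j$. Give $x$ a probability proportional to
$$\exp\Big(\sum_js_j^2/2r\Big).$$
The blocks are then independent critical Curie–Weiss systems.

We use the standard auxiliary Gaussian variables for such systems (see [14]). Given $x$, let the $\beta_j$ be independent and normal, with means $s_j/r$ and variance $1/r$. The joint density of $x$ and $\beta$ is proportional to $\prod_j\exp(\beta_js_j-r\beta_j^2/2)$. Consequently:

- the $\beta_j$ are independent, with density proportional to $(e^{-\beta^2/2}\cosh\beta)^r$;
- given $\beta$, the $x_a$ are independent, with means $\tanh\beta_{j(a)}$.

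We may therefore generate $x$ from $\beta$ as follows. Each coordinate $a$ is independently declared *free* with probability $1-|\tanh\beta_{j(a)}|$. Free coordinates receive independent uniform signs, and every other coordinate receives the sign of $\beta_{j(a)}$. Let $\mathcal F$ be the set of free coordinates.

The integrable function $e^{-\beta^2/2}\cosh\beta$ has its only maximum at zero and vanishes at infinity. So $\beta_j\to0$ in probability as $r\to\infty$. Fix an odd $r$ with $\mathbf E|\tanh\beta_j|\le\eta/2$.

Call a set of coordinates *large* if it omits at most $\eta m$ of them. Hoeffding's inequality, applied to the blocks, gives
$$\Pr(\mathcal F\text{ is not large})\le e^{-\eta^2n/2}.\tag{7}$$
The numbers $\alpha,A,B,\eta,r$ now depend only on $\varepsilon$. The words "for large $Q$" will mean that $Q$ exceeds a bound depending only on $\varepsilon$.

**3. An inequality for harmonics.** For $\theta\in\mathbb R^n$ put $\chi_\theta(x)=\exp(i\sum_j\theta_js_j)$. For a coordinate $a$ we abbreviate $\theta_{j(a)}$ to $\theta_a$.

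Fix a partition $\Pi$, and let $q(a)$ be the group containing $a$. For a set $T$ of coordinates, let $T_q$ be its intersection with group $q$. Omitting empty $T_q$, define
$$V(\theta;T)=\sum_q\frac1{2|T_q|}\sum_{a,a'\in T_q}\sin^2(\theta_a-\theta_{a'})=\frac14\sum_q\min_{z\in\mathbb C}\sum_{a\in T_q}|e^{2i\theta_a}-z|^2.\tag{8}$$
Each minimum is attained at the mean, which lies in the unit disc. Hence adding one coordinate to $T$ increases $V$ by an amount between 0 and 1.

**Lemma 2.** *For all $\theta,u\in\mathbb R^n$,*
$$\|\chi_\theta\|_\Pi^2\le e^{r|u|^2}\Big(e^{-\eta^2n/2}+\max_{T\ \mathrm{large}}e^{-V(\theta+u;T)}\Big).$$

*Proof.* The characteristic function of the normal law gives
$$\chi_\theta(x)=e^{r|u|^2/2}\,\mathbf E\big[e^{-ir\,u\cdot\beta}\chi_{\theta+u}(x)\,\big|\,x\big].$$
Take the conditional expectation given $S_\Pi$. The factor $e^{-ir\,u\cdot\beta}$ has modulus one and depends only on $\beta$, so Jensen's inequality yields
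$$\|\chi_\theta\|_\Pi^2\le e^{r|u|^2}\,\mathbf E\,\big|\mathbf E[\chi_{\theta+u}\mid S_\Pi,\beta,\mathcal F]\big|^2.\tag{9}$$

Fix $\beta$ and $\mathcal F$. The coordinates outside $\mathcal F$ contribute a constant of modulus one, and the inner expectation factorizes over the groups. Consider a group with $k\ge1$ free coordinates, and let $\phi_1,\dots,\phi_k$ be their frequencies in $\theta+u$. Conditioning on the sum of these coordinates is the orthogonal projection that averages over their permutations. The mean square of the corresponding factor is therefore
$$\frac1{k!}\operatorname{per}\big[\cos(\phi_a-\phi_{a'})\big]_{a,a'=1}^k .$$

The inequality of Carlen, Lieb and Loss [15, Theorem 1.1] states that the permanent of a complex $k\times k$ matrix is at most $k!\,k^{-k/2}$ times the product of the Euclidean norms of its columns, in absolute value. Thus the last expression is at most
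$$\prod_a\Big(1-\frac1k\sum_{a'}\sin^2(\phi_a-\phi_{a'})\Big)^{1/2}\le\exp\Big(-\frac1{2k}\sum_{a,a'}\sin^2(\phi_a-\phi_{a'})\Big).$$
The expectation in (9) is consequently at most $\mathbf E\,e^{-V(\theta+u;\mathcal F)}$. It remains to apply (7). Q.E.D.

**4. The separating hyperplane.** Draw $w_1,\dots,w_n$ independently and uniformly from $[-1,1]$. Put
$$F(x)=\sum_jw_js_j,\qquad f=\operatorname{sign}F,\qquad\sigma(t)=\frac1n\sum_je^{itw_j}.$$
Since every $s_j$ is odd, $F$ almost surely has no zeros on $X$. With probability $1-O(n^{-3})$,
$$\Big|\sigma(t)-\frac{\sin t}{t}\Big|\le5\sqrt{\frac{\ln\big(n(1+|t|)\big)}{n}}\qquad\text{for all real }t.\tag{10}$$
Indeed, take $t=l/n$ with $l$ an integer. By Hoeffding's inequality, the real and imaginary parts of the difference each exceed $\sqrt{8\ln(n+|l|)/n}$ in modulus with probability at most $2(n+|l|)^{-4}$. Sum over $l$. For other $t$, round toward zero and use that the difference has Lipschitz constant at most 2.

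Fix weights with these two properties. They do not depend on $Q$. Now put
$$\ell=m/Q^2,\qquad M=e^\ell,\qquad\delta=14\sqrt r/Q.$$
If $\ell<\ln m$, then (5) follows from $D\ge1$. We therefore assume $\ell\ge\ln m$, so that $Q^2\le m\le M$. For $|t|\le M^4$ the logarithm in (10) is at most $6\ell$, and hence
$$\Big|\sigma(t)-\frac{\sin t}t\Big|\le\frac{13\sqrt r}{Q}\quad(|t|\le M^4),\qquad\qquad|\sigma(t)|\le\delta\quad(Q\le|t|\le M^4).\tag{11}$$

**5. Estimate of a single harmonic.** The next lemma produces the constant in (5).

**Lemma 3.** *For large $Q$, for every partition into at most $Q$ groups, and for $Q\le|\tau|\le4M$,*
$$\|\chi_{\tau w}\|_\Pi^2\le2e^{-(\pi^2/6-\varepsilon)\ell}.$$

*Proof.* Write $\theta=\tau w$. It is enough to find $u\in[-A/Q,A/Q]^n$ such that
$$V(\theta+u;T)-r|u|^2\ge(\pi^2/6-\varepsilon)\ell\qquad\text{for all large }T.\tag{12}$$
Indeed, $r|u|^2\le A^2\ell$ and $n=Q^2\ell/r$, so the remaining term in Lemma 2 is at most $e^{-2\ell}$ for large $Q$.

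If $V(\theta;T)\ge2\ell$ for all large $T$, take $u=0$. Otherwise fix a large $T^0$ with $V(\theta;T^0)<2\ell$.

*a) Localization of the groups.* Averaging over $a'$ in (8) shows that there are angles $\zeta_q$, one for each group, with
$$\sum_{a\in T^0}\sin^2(\theta_a-\zeta_{q(a)})\le4\ell.$$
Let $d_a\in[-\pi/2,\pi/2]$ be congruent to $\theta_a-\zeta_{q(a)}$ modulo $\pi$. Then $\sum_{a\in T^0}d_a^2\le\pi^2\ell\le10\ell$. The set
$$R=\{a\in T^0:\ |d_a|\le B/Q\}$$
therefore omits at most $(\eta+10/B^2)m$ coordinates.

*b) An auxiliary game.* For $|u_j|\le A/Q$ and $|v_q|\le(A+B)/Q$ put
$$J(u,v)=\sum_{a\in R}\big(d_a+u_{j(a)}-v_{q(a)}\big)^2-r|u|^2 .$$
This function is convex in $v$. It is concave in $u$, because each block contains at most $r$ points of $R$.

Fix $v$. On the circle $\mathbb R/\pi\mathbb Z$ mark the points $\zeta_q+v_q$, together with $\lceil\alpha Q\rceil$ equally spaced points. For large $Q$ they divide the circle into at most $(1+2\alpha)Q$ arcs, each of length at most $2A/Q$.

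Let $\theta_j$ lie in an arc of length $\Delta_j$, and choose $u_j$ so that $\theta_j+u_j$ is the midpoint of that arc. Then $|u_j|\le A/Q$, and every $a\in R$ in block $j$ contributes at least $\Delta_j^2/4$ to $J$.

Let $\Gamma(t)$ be the product of the distances from $t$ to the two ends of its arc, so that $\Gamma(\theta_j)=\Delta_j^2/4-u_j^2$. We obtain
$$\max_uJ(u,v)\ge r\sum_j\Gamma(\theta_j)-A^2\Big(\eta+\frac{10}{B^2}\Big)\ell.\tag{13}$$

*c) Averaging over the blocks.* Expand $\Gamma(t)=\sum_k\Gamma_ke^{2ikt}$. An arc of length $\Delta$ contributes $\Delta^3/6$ to the integral of $\Gamma$. By convexity,
$$\Gamma_0\ge\frac{\pi^2}{6(1+2\alpha)^2Q^2}.$$
The function $\Gamma$ is continuous, with $|\Gamma|\le A^2/Q^2$ and $|\Gamma'|\le2A/Q$. Parseval's identity gives $\sum|\Gamma_k|^2\le A^4/Q^4$ and $\sum k^2|\Gamma_k|^2\le A^2/Q^2$.

Apply the Cauchy inequality, using the first bound for $|k|\le Q$ and the second for larger $|k|$. This gives
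$$\sum_{k\ne0}|\Gamma_k|\le3A^2Q^{-3/2},\qquad\sum_{|k|>Q^4}|\Gamma_k|\le2AQ^{-3}.$$
For $0<|k|\le Q^4$ we have $Q\le|2k\tau|\le M^4$. By (11),
$$\frac1n\sum_j\Gamma(\theta_j)=\sum_k\Gamma_k\,\sigma(2k\tau)\ge\Gamma_0-42A^2\sqrt r\,Q^{-5/2}-2AQ^{-3}.$$
This estimate is uniform in $v$. By (13) and the minimax theorem, there is a single $u$ such that, for all admissible $v$,
$$J(u,v)\ge\Big[\frac{\pi^2}{6(1+2\alpha)^2}-A^2\Big(\eta+\frac{10}{B^2}\Big)-o(1)\Big]\ell .\tag{14}$$
Here $o(1)$ depends only on $\varepsilon$ and $Q$, and tends to zero as $Q\to\infty$.

*d) Verification of (12).* Take this $u$ and any large $T$. For $a\in R$ put $y_a=d_a+u_{j(a)}$, so that $|y_a|\le(A+B)/Q$. Let $v_q$ be the mean of $y_a$ over $(T\cap R)_q$, or zero if that set is empty. This $v$ is admissible.

Put $\kappa=4(A+B)^2/(3Q^2)$. The inequality $\sin^2t\ge t^2(1-t^2/3)$ and the first expression in (8) give
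$$V(\theta+u;T)\ge V(\theta+u;T\cap R)\ge(1-\kappa)\sum_{a\in T\cap R}(y_a-v_{q(a)})^2.$$
Every square $(y_a-v_{q(a)})^2$ with $a\in R$ is at most $4(A+B)^2/Q^2$, and $|R\setminus T|\le\eta m$. Hence
$$V(\theta+u;T)-r|u|^2\ge J(u,v)-4(A+B)^2(\eta+\kappa)\ell .$$
For large $Q$, (12) now follows from (14) and (6). Q.E.D.

**6. The number of frequencies accessible to one element.** We shall integrate over an exponentially long interval of frequencies. For that purpose we need a much stronger estimate outside a small set.

**Lemma 4.** *For large $Q$ and every partition into at most $Q$ groups, the inequality $\|\chi_{\tau w}\|_\Pi\le M^{-5}$ holds for all $|\tau|\le4M$ outside a set of Lebesgue measure at most $16m$.*

*Proof.* Consider the unit vector $z(\tau)\in\mathbb C^m$ with coordinates $e^{2i\tau w_{j(a)}}/\sqrt m$. Let $P$ be the orthogonal projection onto vectors that are constant on every group. Its rank is at most $Q$. Put
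$$\mathcal E=\{\tau:\ |\tau|\le4M,\ \ |Pz(\tau)|^2\ge1/2\}.$$
For the set of all coordinates, (8) equals $m(1-|Pz(\tau)|^2)/4$. Outside $\mathcal E$ we therefore have $V(\tau w;T)\ge m/8-\eta m\ge m/16$ for every large $T$. Lemma 2 with $u=0$ gives
$$\|\chi_{\tau w}\|_\Pi^2\le e^{-\eta^2n/2}+e^{-m/16}\le e^{-10\ell}$$
for large $Q$.

Suppose that $\tau_1,\dots,\tau_L\in\mathcal E$ are at mutual distances at least $Q$. By (11), the scalar products of distinct vectors $z(\tau_l)$ have modulus at most $\delta$. Put $Z=\sum_lz(\tau_l)z(\tau_l)^*$. Then
$$\frac{L^2}4\le(\operatorname{tr}PZ)^2\le Q\operatorname{tr}Z^2\le Q(L+L^2\delta^2).$$
For large $Q$ we have $Q\delta^2\le1/8$, and so $L\le8Q$. Thus $\mathcal E$ is covered by $8Q$ intervals of length $2Q$, whose total length is $16Q^2\le16m$. Q.E.D.

**7. Proof of Theorem 2.** Put
$$\varphi(t)=\frac{\sin^4t}{t^3},\qquad G(x)=\varphi(MF(x)).$$
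Then $fG\ge0$ and $|G|\le1$.

The functions $\varphi$ and $\varphi^2$ are integrable on the real line and entire of exponential types 4 and 8. By the Paley–Wiener theorem,
$$MG=\int_{-4M}^{4M}\omega_1(\tau/M)\,\chi_{\tau w}\,d\tau,\qquad MG^2=\int_{-8M}^{8M}\omega_2(\tau/M)\,\chi_{\tau w}\,d\tau ,\tag{15}$$
where $\omega_1$ and $\omega_2$ are fixed bounded continuous functions. Since $\varphi$ is odd and $t\varphi(t)$ is integrable, $|\omega_1(t)|\le C|t|$. The function $\omega_2$ is real, and $\omega_2(0)>0$.

Put $\gamma_0=e^{-(\pi^2/6-\varepsilon)\ell/2}$, so that $\gamma_0\ge1/M$. Divide the first integral in (15) into three parts: the interval $|\tau|\le Q$, the rest of the exceptional set of Lemma 4, and the remainder. On the first part use $\|\chi_{\tau w}\|_\Pi\le1$, on the second Lemma 3, and on the third Lemma 4. For every partition into at most $Q$ groups we obtain
$$M\|G\|_\Pi\le C\big(Q^2/M+m\gamma_0+M^{-4}\big)\le Cm\gamma_0.\tag{16}$$

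Next we bound $\mathbf E|G|$ from below. By independence and symmetry of the blocks,
$$\mathbf E\chi_{\tau w}=\prod_j\mathbf E\cos(\tau w_js_j).$$
This is positive for $|\tau|\le1/r$. For $|\tau|\le1/m$ it equals $\mathbf E\cos\tau F\ge1/2$, because $|F|\le m$.

To treat the remaining frequencies, put $p_r=\Pr(s_j=1)=\Pr(s_j=-1)>0$. Then
$$|\mathbf E\cos(ts_j)|\le1-2p_r+2p_r|\cos t|\le1-p_r\sin^2t,$$
and consequently
$$|\mathbf E\chi_{\tau w}|\le\exp\big[-p_rn\,(1-\operatorname{Re}\sigma(2\tau))/2\big].$$
For large $Q$ and $1/r\le|\tau|\le8M$, (11) bounds $1-\operatorname{Re}\sigma(2\tau)$ from below by a positive number depending only on $r$. Since $n=Q^2\ell/r$, it follows that $|\mathbf E\chi_{\tau w}|\le M^{-10}$ in this range, for large $Q$.

For large $m$ we have $\omega_2(\tau/M)\ge\omega_2(0)/2$ whenever $|\tau|\le1$. The second formula in (15) now gives
$$M\,\mathbf E|G|\ge M\,\mathbf EG^2\ge\frac{c_0}m-CM^{-9}\ge\frac{c_0}{2m}.\tag{17}$$
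From (16), (17) and Lemma 1,
$$D_Q(f)\ge c_0\,m^{-4}\gamma_0^{-2}.$$

Finally, suppose that $r$ does not divide $m$. Use the construction on the first $r\lfloor m/r\rfloor$ coordinates, and let $f$ ignore the others. Fixing the unused coordinates leaves every element with at most $Q$ levels and does not increase (1). The bound loses a factor of at most $e^{2r/Q^2}$, which is at most 2 for large $Q$. For large $m$ the absolute constants are absorbed by replacing $m^{-4}$ with $m^{-5}$. Q.E.D.

**Remark.** The quantity $D_Q(f)$ does not increase with $Q$. Fixing $\varepsilon=1/4$, we therefore obtain, for all large $m$, a linearly separable $f$ with
$$D_Q(f)\ge m^{-5}\exp(c_0m/Q^2)\qquad\text{for every }Q\ge1.\tag{18}$$

## 4. Lower Bound for the Number of Elements

Linearly separable classes always have a short expansion, in the functions $1,x_1,\dots,x_m$. Theorem 2 shows that their margin can nevertheless be very small. For other classes a short expansion may fail to exist at all, even though slightly larger weights would supply one.

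**Theorem 3.** *For all integers $m,W\ge1$ there is a function $f:X\to\{-1,1\}$ with the following properties.*

*1) A system of at most $m+2$ threshold elements with integer weights in $[-4W,4W]$ separates the classes, with $D(K,f)\le4(m+2)^2$.*

*2) If $f(x)\sum_{i=1}^Ng_i(\mu^i\cdot x)>0$ on $X$, where the $g_i$ are arbitrary real functions and the $\mu^i$ have integer coordinates in $[-W,W]$, then*
$$N\ge\frac12\exp\frac{c_0\,m}{W^4\ln^{3/2}(2W)}.$$

We find a subcube on which $f$ is a parity while each element ignores one of the directions. This type of argument goes back to Minsky and Papert [16]. Random restrictions were used for related lower bounds by Krause and Pudlák [17].

**Proof of Theorem 3.** Pass to the coordinates $y_a=(x_a+1)/2$. Let $p$ be the power of two with $4W+2\le p<8W+4$, so that $8\le p\le8W$. Choose integers $w_a\equiv a\pmod p$ with $|w_a|\le p/2$. Put $f=1$ if the residue of $w\cdot y$ modulo $p$ lies in $[0,p/2)$, and $f=-1$ otherwise.

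The form $w\cdot y$ ranges over an interval of length at most $mp/2$, on which $f$ changes sign at most $m+1$ times. Thus $f$ is a combination of at most $m+2$ threshold elements, with coefficients of modulus at most 2. This proves the first assertion.

Let $L$ be the least multiple of $p$ that is at least $16p^2\ln p$. Consider a block of $L$ consecutive coordinates, and let $y,y'$ be independent uniform points of $\{0,1\}^L$. For an integer vector $\mu$ with coordinates in $[-W,W]$, consider the events
$$U:\ w\cdot(y-y')\equiv p/2\pmod p,\qquad\qquad I:\ \mu\cdot(y-y')=0.$$
The characteristic function of $y-y'$ is $\Phi(\phi)=\prod_a\cos^2(\phi_a/2)\ge0$.

If $j\not\equiv0\pmod p$, then $jw_a\equiv p/2$ for some $a$ in the block, because $p$ is a power of two. So $\Phi(2\pi jw/p)=0$ for such $j$, and Fourier inversion gives $\Pr(U)=1/p$. It also gives
$$\Pr(I\mid U)=\sum_{j=0}^{p-1}(-1)^j\,\frac1{2\pi}\int_0^{2\pi}\Phi\big(t\mu+2\pi jw/p\big)\,dt.\tag{19}$$

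The terms with even $j$ are nonnegative, and the term $j=0$ equals $\Pr(I)$. By Chebyshev's inequality, $\mu\cdot y$ falls with probability at least $3/4$ in a set of at most $3W\sqrt L$ integers. The Cauchy inequality then gives $\Pr(I)\ge1/(6W\sqrt L)$.

For odd $j$, the angles $2\pi jw_a/p$ run equally often through $p$ equally spaced points of the circle. The angles $-t\mu_a$ take at most $2W+1\le p/2$ values, and each value is at distance less than $\pi/p$ from at most one of the $p$ points. Hence at least $L/2$ factors of $\Phi$ are at most $\cos^2(\pi/2p)\le1-p^{-2}$. The integrand is therefore at most $e^{-L/2p^2}\le p^{-8}$.

Since $12W\sqrt L\le p^4$, (19) implies
$$\Pr(I\mid U)\ge\frac1{12W\sqrt L}.$$

Take $d=\lfloor m/L\rfloor$ disjoint blocks. In each of them independently choose a pair $(y,y')$ conditioned on $U$, and fix the remaining coordinates. Selecting one member of each pair gives $2^d$ points of the cube. Switching the selection in any one block changes the sign of $f$.

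For a given element, the probability that $I$ fails in every block is at most $\exp(-d/(12W\sqrt L))$. If $N<\exp(d/(12W\sqrt L))$, the pairs can therefore be chosen so that every element is unaffected by the switch in some block. The sum of $f(x)g_i(\mu^i\cdot x)$ over the $2^d$ points is then zero for each $i$, contrary to the hypothesis.

Hence $N\ge\exp(d/(12W\sqrt L))$. The theorem follows because $d\ge m/L-1$ and $L\le CW^2\ln(2W)$. Q.E.D.

## 5. Consequences for the Perceptron

**1. The number of levels.** Theorems 1 and 2 prove (2). In that range no choice of characteristics or levels improves on uniformly quantized threshold elements, to first order in the exponent. By Theorem 1 and (18), $D_Q(m)$ is polynomial in $m$ if and only if $Q=\Omega(\sqrt{m/\ln m})$.

**2. The Mark 1.** For large $m$, the best estimate (1) attainable with weights $0,\pm1$ on the worst linearly separable classes lies between $e^{c_0m}$ and $Cm^5(4/3)^m$. By Theorem 3 there are also classes for which the Mark 1 needs at least $\frac12e^{c_0m}$ elements, although $m+2$ elements with integer weights in $[-4,4]$ suffice.

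**3. The teaching process.** For the algorithm of [1], $D$ is only an upper bound on the number of corrections. It nevertheless bounds the total work from below. Suppose that a perceptron of $N$ threshold elements with $Q$ levels has strictly separated the classes after $k$ corrections. Its coefficients are integers of modulus at most $k$, and its separation function is integer-valued. So (1) gives
$$Nk\ge\sqrt{D_Q(f)}.$$
This holds for every wiring and every teaching sequence.

Consider also the familiar variant that makes a correction whenever $f(x)\sum_ic_i\psi_i(x)<b^2$, with arbitrary elements. After $k$ corrections, $|c|^2\le3kb^2$. The scalar product of $c$ with an optimal vector in (1) is at least $k$, so $k\le3D(K,f)$. Once no point of $X$ requires correction, $c/b^2$ is admissible in (1), so $k\ge D(K,f)/3$. For this variant, therefore, (2) describes the actual number of corrections needed to complete the teaching, with the best potential and the worst linearly separable classes.

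**4. Majority circuits.** Consider a depth-two threshold circuit whose first layer has integer weights in $[-W,W]$. Repeated wires are counted in the weight. Suppose that the output weights and threshold are integers of total absolute value at most $s$.

The circuit supplies an expansion $\Psi=\sum c_i\phi_i$ in threshold elements, including the constant, with $f\Psi\ge1$ and $\sum|c_i|\le2s+1$. The elements $\sqrt{|c_i|}\,\phi_i$ then give $D_{2W+1}(f)\le(2s+1)^2$. By (18) and Theorem 1, every threshold gate has such a circuit with polynomial $s$ if and only if
$$W=\Omega\big(\sqrt{m/\ln m}\big).$$
In particular, the simulation of [4] is impossible with bounded first-layer weights.

**5. What is not determined.** The hyperplane in Theorem 2 is obtained by a random choice, and the exact exponent for a fixed $Q$ is not found. If the levels must be the integers $-W,\dots,W$, with $Q=2W+1$, the theorems place the constant in (2) only between $\pi^2/6$ and $\pi^2/4$. We do not claim that the dependence on $W$ in Theorem 3 is optimal.

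## LITERATURE CITED

1. M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer, Theoretical foundations of the potential function method in pattern recognition learning, Avtomatika i Telemekhanika, 25, No. 6, 917–936 (1964).
2. A. B. J. Novikoff, On convergence proofs for perceptrons, Symposium on the Mathematical Theory of Automata, Polytechnic Institute of Brooklyn (1962).
3. K.-Y. Siu and J. Bruck, On the power of threshold circuits with small weights, SIAM J. Discrete Math., 4 (1991).
4. M. Goldmann, J. Håstad, and A. Razborov, Majority gates vs. general weighted threshold gates, Computational Complexity, 2 (1992).
5. M. Goldmann and M. Karpinski, Simulating threshold circuits by majority circuits, SIAM J. Comput., 27 (1998).
6. T. Hofmeister, A note on the simulation of exponential threshold weights, Proc. COCOON, 136–141 (1996).
7. K. Amano and A. Maruoka, On the complexity of depth-2 circuits with threshold gates, Proc. MFCS, 107–118 (2005).
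8. K. M. Kilic, J. Sima, and J. Bruck, On algebraic constructions of neural networks with small weights, arXiv:2205.08032 (2022).
9. A. A. Sherstov, The hardest halfspace, arXiv:1902.01765 (2019).
10. S. Bravyi and D. Gosset, Improved classical simulation of quantum circuits dominated by Clifford gates, Phys. Rev. Lett., 116 (2016).
11. B. Koczor, J. J. L. Morton, and S. C. Benjamin, Probabilistic interpolation of quantum rotation angles, Phys. Rev. Lett., 132 (2024).
12. S. Muroga, I. Toda, and S. Takasu, Theory of majority decision elements, J. Franklin Inst., 271 (1961).
13. A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán, Threshold circuits of bounded depth, J. Comput. System Sci., 46 (1993).
14. R. S. Ellis and C. M. Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 44 (1978).
15. E. Carlen, E. H. Lieb, and M. Loss, An inequality of Hadamard type for permanents, arXiv:math/0508096 (2005).
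16. M. Minsky and S. Papert, Perceptrons, MIT Press (1969).
17. M. Krause and P. Pudlák, On the computational power of depth-2 circuits with threshold and modulo gates, Theoret. Comput. Sci., 174 (1997).
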